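# Minimax rates and exact recovery for common eigenfunctions of Hilbertian functional data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the real-valued eigenfunctions of a random function with values in an infinite-dimensional Hilbert space can be estimated from $n$ fully observed curves. We assume that all real projections of the process share these eigenfunctions, that the covariance is within a constant factor of an unknown separable covariance, and that a Hanson–Wright inequality holds. Suppose that the autocovariance operator has rank at least $p\le\infty$ and that the target eigenvalue has a fixed gap. Suppose also that the squared Feldman–Hájek distances from the target score to the other scores grow at least like the partial sums of a small nonincreasing sequence $(a_l)$. Then the minimax squared error, in probability, is of order
$$\Big(n+\sum_{l\le np}\frac{n^2a_l^2}{l+na_l}\Big)^{-1}.$$
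Thus the root-$n$ rate is optimal exactly when $\sum a_l<\infty$. Over the class in which all eigenvalues are positive and all pairs of scores are separated in this way, finitely many curves determine the entire set of eigenfunctions without error if and only if $\sum a_l^2/l=\infty$.

Keywords: principal component analysis, functional data, Hilbert space, partial separability, minimax rate, operator scaling

## 1. Introduction

Functional principal component analysis describes random curves by eigenfunctions and scores. For curves with values in a Hilbert space $\mathbb H$, Kim *et al.* (2020) proposed diagonalizing the kernel $E\langle \mathbf X(s),\mathbf X(t)\rangle_{\mathbb H}$; see also Chen *et al.* (2017) for function-valued processes. The eigenfunctions are then real-valued and the scores lie in $\mathbb H$. Kim *et al.* showed that the empirical eigenfunctions converge at the rate $n^{-1/2}$, whatever $\mathbb H$ is. This is the familiar benchmark for real-valued curves, whose minimax theory is well developed (Yan and Yao, 2026). A Hilbertian curve, however, contains infinitely many real curves $\langle\mathbf X(\cdot),h\rangle_{\mathbb H}$. If they share their eigenfunctions, one may hope to do much better. The obstacle is that their dependence is unknown and arbitrarily ill-conditioned.

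Zapata *et al.* (2022) formalized shared eigenfunctions for vector-valued curves as partial separability, and obtained root-$n$ bounds with the same empirical estimator. The sharper results that we know of concern exactly separable covariances. McCormack and Hoff (2023) showed that the partial trace estimator is inefficient for Gaussian matrices. Belhakem (2026) found minimax rates for noisy Gaussian curves with finitely many channels. The closest work is that of Franks *et al.* (2021). For Gaussian $p\times q$ matrices with separable covariance, they estimate the row factor with relative spectral error $\{p/(n\min(q,np))\}^{1/2}$, up to logarithmic factors, and prove a corresponding lower bound. For large $q$ this is nearly $1/n$, although the upper bound deteriorates as $p\to\infty$.

In this paper each score has its own unknown covariance operator, the process need not be Gaussian, and both dimensions may be infinite. We assume shared eigenfunctions, a covariance within a constant factor of a separable one, and a Hanson–Wright inequality. For centered curves observed without noise, Theorems 1 and 3 give the minimax rate displayed in the abstract, under the conditions described there. When the rank is infinite there are three regimes.

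* If $\sum a_l<\infty$, the root-$n$ rate is optimal.
* If $\sum a_l=\infty$ and $\sum a_l^2/l<\infty$, the optimal rate is faster than root-$n$, but no finite sample gives exact recovery.
* If $\sum a_l^2/l=\infty$, the error is exactly zero with probability $1-O(1/n)$.

Theorem 2 strengthens the last statement when all eigenvalues are positive and all pairs of scores are separated. A fixed number of curves then determines all of the infinitely many eigenfunctions, as an unordered set, with probability one. That number does not depend on the eigengaps, and no smoothness is required.

## 2. Methodology

Let $\mathbb H$ be a real Hilbert space with a fixed orthonormal basis $\{e_l\}_{l\ge1}$. Write $L_2^{\mathbb R}$ and $L_2^{\mathbb H}$ for the spaces of square integrable real and $\mathbb H$-valued functions on $[0,1]$. For a matrix or an operator $A$ on $\mathbb H$, let $A[q]$ be its leading $q\times q$ block. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$. Eigenfunctions are compared by $\operatorname{dist}(u,v)=\min_\pm\|u\pm v\|$.

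### 2.1. Eigenanalysis and the model

Let $\mathbf X$ be a centered random element of $L_2^{\mathbb H}$ with $0<E\|\mathbf X\|^2<\infty$. We observe independent copies $\mathbf X_1,\dots,\mathbf X_n$. Let $\mathscr C$ be the operator on $L_2^{\mathbb R}$ with kernel $E\langle \mathbf X(s),\mathbf X(t)\rangle_{\mathbb H}$. Take a complete orthonormal system of eigenfunctions $\phi_k$ with eigenvalues $\lambda_k$, the positive ones in decreasing order. Then
$$\mathbf X=\sum_k\boldsymbol\xi_k\phi_k,\qquad \boldsymbol\xi_k=\int_0^1\mathbf X(t)\phi_k(t)\,dt .$$
Let $\Sigma_k$ be the covariance operator of $\boldsymbol\xi_k$. Our procedures are scale invariant, so we normalize $\sum_k\lambda_k=1$. We use three conditions.

**(A1)** $E\big(\langle\boldsymbol\xi_k,h\rangle\langle\boldsymbol\xi_r,h\rangle\big)=0$ for all $h\in\mathbb H$ and $k\ne r$.

**(A2)** There is an unknown covariance operator $\Sigma$ on $\mathbb H$, with every $\Sigma[q]$ nonsingular, such that
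$$\mathscr C\otimes\Sigma\preceq\operatorname{Cov}(\mathbf X)\preceq R\,\mathscr C\otimes\Sigma .$$

**(A3)** If $V$ is a finite vector of continuous linear functionals of $\mathbf X$ with $\operatorname{Cov}(V)\preceq I$, and $B$ is symmetric with $\|B\|_{\rm op}\le1/\kappa$, then
$$E\exp(V^\top BV-EV^\top BV)\le\exp(\kappa^2\|B\|_F^2).$$

Condition (A1) says that the $\phi_k$ are eigenfunctions of every real projection of $\mathbf X$. It is weaker than partial separability, which requires the cross-covariance operators of the scores to vanish. Condition (A3) holds with $\kappa=4$ for every Gaussian process. It also holds for series with independent, uniformly sub-Gaussian standardized coefficients (Rudelson and Vershynin, 2013). For example, all three conditions hold for independent Gaussian scores with $\lambda_k\Sigma\preceq\Sigma_k\preceq R\lambda_k\Sigma$. The $\Sigma_k$ need not be proportional and need not commute.

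For $\lambda_j>0$, we measure the separation of two scores by
$$\Delta_{jk}(q)=\big\|\Sigma_j[q]^{-1/2}\Sigma_k[q]\Sigma_j[q]^{-1/2}-I\big\|_F^2 .$$
For Gaussian scores satisfying (A2), the Feldman–Hájek theorem says that the laws of $\boldsymbol\xi_j$ and $\boldsymbol\xi_k$ are singular if and only if $\Delta_{jk}(q)\to\infty$ (Bogachev, 1998).

Throughout, $1\ge a_1\ge a_2\ge\cdots\ge0$. Fix $j\ge1$, $\delta>0$ and $p\le\infty$. Let $\mathcal P(a,p)$ be the class of laws that satisfy (A1)–(A3), have $\operatorname{rank}\mathscr C\ge p$, and obey
$$|\lambda_k-\lambda_j|\ge\delta,\qquad 1+\Delta_{jk}(q)\ge a_1+\dots+a_q\qquad(k\ne j,\ q\ge1).\tag{2.1}$$
The first inequality implies $\lambda_j\ge\delta$. Put
$$\gamma_l=\frac{n^2a_l^2}{l+na_l},\qquad \mathcal I_n=\mathcal I_n(a,p)=n+\sum_{l\le np}\gamma_l .$$
The sequence $\gamma_l$ is nonincreasing.

The positive constants $c,C$ below depend only on $R$ and $\kappa$, and also on $\delta$ wherever (2.1) is assumed. They never depend on $n$, $a$ or $p$.

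We record two consequences of (A3). Replacing $B$ by $tB$ and letting $t\to0$ gives, for every symmetric $B$,
$$\operatorname{Var}(V^\top BV)\le2\kappa^2\|B\|_F^2 .\tag{2.2}$$
Next, let $V_1,\dots,V_m$ be independent copies of such a vector, now with $I\preceq\operatorname{Cov}(V_i)\preceq RI$. For nonzero $B\succeq0$, the sum $S=\sum_iV_i^\top BV_i$ has mean between $m\operatorname{tr}B$ and $Rm\operatorname{tr}B$. Since $\|B\|_F^2\le\|B\|_{\rm op}\operatorname{tr}B$, Chernoff's inequality gives
$$P\big(|S-ES|>\tfrac14m\operatorname{tr}B\big)\le2e^{-cm\rho(B)},\qquad \rho(B)=\operatorname{tr}B/\|B\|_{\rm op}.\tag{2.3}$$

### 2.2. Estimation of an inner product

We first construct a matrix $T$ for which $T\Sigma[q]T^\top$ is well conditioned, even when $q$ is far larger than $n$.

Split the sample into groups $\mathcal G_1,\dots,\mathcal G_4$ of size $m=\lfloor n/4\rfloor$, and fix an integer $1\le d\le\operatorname{rank}\mathscr C$. Generate independent Brownian paths $f_1,\dots,f_d$, independently of the data. Brownian motion has an injective covariance operator, so $H=(\langle f_k,\mathscr Cf_r\rangle)_{k,r\le d}$ is almost surely nonsingular. We condition on these paths. Let $A_i^{(q)}$ be the $d\times q$ matrix with entries $\int f_k(t)\langle\mathbf X_i(t),e_l\rangle\,dt$.

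*Step 1.* Start from the square matrices $A_i=A_i^{(d)}$, $i\in\mathcal G_1$. Alternately multiply the current matrices on the left by $(\sum A_iA_i^\top)^{-1/2}$ and on the right by $(\sum A_i^\top A_i)^{-1/2}$. Stop when both sums have spectrum in $[1/2,2]$. The result has the form $M_1A_i^{(d)}M_2^\top$.

*Step 2.* Compute $\hat\Sigma=\sum_{i\in\mathcal G_2}A_i^{(q)\top}M_1^\top M_1A_i^{(q)}$. Let $T$ be lower triangular with $T_{11}=1$ and $T\hat\Sigma T^\top$ proportional to $I$. If either step fails, put $T=I$.

We use the following theorem of Gurvits (2004). If $\dim\sum_iA_iU\ge\dim U$ for every subspace $U$, then the iteration in Step 1 brings both sums arbitrarily close to $I$. For real matrices it suffices to check real subspaces. Indeed, $\dim U-\dim\sum_iA_iU$ is supermodular, so if a complex subspace $U$ maximizes it, then so does $U+\bar U$.

For the analysis, put $Z_i^{(q)}=H^{-1/2}A_i^{(q)}\Sigma[q]^{-1/2}$. By (A2), the covariance matrix of its entries lies between $I$ and $RI$. Fix a nonzero $d\times d$ matrix $M\succeq0$. Apply (2.3) with $B=M\otimes hh^\top$, where $h$ ranges over a $1/4$-net of the unit sphere of size at most $9^q$. For any one group, with probability at least $1-2\cdot9^qe^{-cm\rho(M)}$,
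$$\tfrac12I\preceq\frac1{m\operatorname{tr}M}\sum_iZ_i^{(q)\top}MZ_i^{(q)}\preceq2R\,I.\tag{2.4}$$
It therefore suffices to show that $M=H^{1/2}M_1^\top M_1H^{1/2}$ has large effective rank $\rho(M)$.

Write $Z_i=Z_i^{(d)}$ for $i\in\mathcal G_1$. Apply (2.4) with the identity in place of $M$, both to the $Z_i$ and to their transposes. If $m$ exceeds a constant, then with probability at least $1-Ce^{-cmd}$,
$$\Big\|\sum Z_iZ_i^\top\Big\|_{\rm op}\le2Rmd,\qquad\Big\|\sum Z_i^\top Z_i\Big\|_{\rm op}\le2Rmd.\tag{2.5}$$

Let $\omega=\lceil256R\rceil$ and $L=8\omega^2$. We claim that, with probability of the same form,
$$\sum_i\|\Pi Z_i(I-\Pi')\|_F^2\ge mdr/16\tag{2.6}$$
for all $1\le r\le d$ and all orthogonal projections $\Pi$ of rank $r$ and $\Pi'$ of rank at most $\min(Lr,d/2)$. The same holds for the $Z_i^\top$.

For a fixed pair of projections, (2.3) with $B=\Pi\otimes(I-\Pi')$ bounds the sum below by $mdr/4$, except with probability $2e^{-cmdr}$. The projections of rank $r$ have an $\epsilon$-net in operator norm of size at most $(C/\epsilon)^{dr}$. By (2.5), moving both projections to their nets changes the square root of the sum by at most $(2+\sqrt2)\epsilon\sqrt{Rmdr}$. Take $\epsilon=1/(16\sqrt R)$. The nets for a given $r$ contain at most $e^{Cdr}$ pairs in total. A union bound proves (2.6) once $m\ge m_0(R,\kappa)$.

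On this event Step 1 terminates. Otherwise, by Gurvits' theorem, there would be projections $\Pi_1,\Pi_2$ whose ranks sum to $d+1$ with $\Pi_1Z_i\Pi_2=0$ for all $i$. After transposing if necessary, $\Pi_1$ has the smaller rank $r$. Then $I-\Pi_2$ has rank $r-1\le d/2$, contrary to (2.6).

Let $(\alpha_k,u_k)$ be the eigenpairs of $M$, in decreasing order. Let $(\beta_l,v_l)$ be those of $\Sigma[d]^{1/2}M_2^\top M_2\Sigma[d]^{1/2}$, in increasing order. By the stopping rule and singular value decomposition, the array
$$\alpha_k\beta_l\sum_i(u_k^\top Z_iv_l)^2,\qquad k,l\le d,$$
has all its row and column sums in $[1/2,2]$.

Suppose $Lr\le d/2$. Summing the array over $k\le r$, $l>Lr$ and using (2.6) gives
$$\alpha_r\beta_{Lr}\,mdr/16\le2r.$$
The first $Lr$ columns have total at least $Lr/2$, to which the first $Lr/8$ rows contribute at most $Lr/4$. Hence, by (2.5),
$$Lr/4\le\alpha_{Lr/8}\,\beta_{Lr}\cdot Lr\cdot2Rmd .$$
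Together these give $\alpha_r\le\omega\,\alpha_{\omega^2r}$. By iteration, $\alpha_{\omega^{2s}}\ge\omega^{-s}\alpha_1$ whenever $16\omega^{2s}\le d$, and then $\rho(M)\ge\omega^s$. Taking the largest such $s$ gives $\rho(M)\ge\sqrt d/(4\omega)$. This bound is trivial for $d<16$.

Finally, $M$ is independent of $\mathcal G_2$, so (2.4) applies to $\Sigma[q]^{-1/2}\hat\Sigma\Sigma[q]^{-1/2}$. We have proved the following lemma.

**Lemma 1.** *Assume (A2) and (A3). There are $c_0>0$ and $m_0\ge1/c_0$, depending only on $R$ and $\kappa$, with the following property. If $m\ge m_0$, $d\le\operatorname{rank}\mathscr C$ and $q\le c_0m\sqrt d$, then with probability at least $1-Ce^{-cm\sqrt d}$ there is $\tau>0$ such that*
$$\tau I\preceq T\Sigma[q]T^\top\preceq4R\tau I.\tag{2.7}$$

Since $T_{11}=1$, the scalar $\tau$ lies between $\Sigma[1]/(4R)$ and $\Sigma[1]$.

### 2.3. A contrast for the eigenfunctions

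Let $Y_i(t)=T(\langle\mathbf X_i(t),e_l\rangle)_{l\le q}$. For $g=3,4$ and a unit vector $u\in L_2^{\mathbb R}$, define the matrix-valued functions
$$\hat K^g(s,t)=\frac1{2m}\sum_{i\in\mathcal G_g}\big\{Y_i(s)Y_i(t)^\top+Y_i(t)Y_i(s)^\top\big\},$$
$$\Psi^g_u(s)=\int\hat K^g(s,t)u(t)\,dt-u(s)\iint\hat K^g(t,t')u(t)u(t')\,dt\,dt'.$$
Thus $\Psi_u^g$ measures how far $u$ is from being an eigenfunction of every entry of $\hat K^g$.

Take weights $1\ge w_1\ge\dots\ge w_q\ge0$ with $w_1>0$. Put $\langle A,B\rangle_w=\sum_{l,l'}w_{l\vee l'}A_{ll'}B_{ll'}$, with associated seminorm $\|\cdot\|_w$. Our contrast is the even function
$$\hat F(u)=\int_0^1\langle\Psi^3_u(s),\Psi^4_u(s)\rangle_w\,ds .$$

In this subsection we condition on a $T$ satisfying (2.7), rescaled so that $\tau=1$. The rescaling multiplies $\hat F$ by $\tau^{-2}$. Put $\eta_{ik}=\int Y_i\phi_k$ and $S_k=\operatorname{Cov}(\eta_{ik})$. Fix $j$ with $\lambda_j>0$. By (A2),
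$$S_k\preceq C\lambda_kI\quad\text{for all }k,\qquad S_j\succeq\lambda_jI.\tag{2.8}$$
Write
$$u_k=\langle u,\phi_k\rangle,\qquad h_k=\|S_k-S_j\|_w^2,\qquad N_j(u)^2=\sum_ku_k^2h_k .$$

Because $T$ is lower triangular, $S_k[l]=T[l]\Sigma_k[l]T[l]^\top$. So $\Delta_{jk}(l)$ may be computed from $S_j$ and $S_k$, and (2.8) gives $\|(S_k-S_j)[l]\|_F^2\ge\lambda_j^2\Delta_{jk}(l)$. Summation by parts, with $w_{q+1}=0$, yields
$$h_k\ge\lambda_j^2\sum_{l\le q}(w_l-w_{l+1})\Delta_{jk}(l).\tag{2.9}$$

By (A1), the coefficient of $\phi_k(s)\phi_r(t)$ in $\hat K^g$ is $1_{\{k=r\}}S_k+U^g_{kr}$, where $U^g_{kr}=U^g_{rk}$ is centered. For positive $\lambda_k,\lambda_r$, the vector $(\eta_{ik}/\sqrt{\lambda_k},\eta_{ir}/\sqrt{\lambda_r})$ has covariance at most $CI$. By (2.2), each entry of $U^g_{kr}$ therefore has variance at most $C\lambda_k\lambda_r/m$. For the same reason, every symmetric $B$ satisfies
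$$E\langle B,U^g_{kr}\rangle_w^2\le\frac{C\lambda_k\lambda_r}m\sum_{l,l'}w_{l\vee l'}^2B_{ll'}^2\le\frac{C\lambda_k\lambda_r}m\|B\|_w^2.\tag{2.10}$$

Let $S_u=\sum_ku_k^2S_k$. Expanding the contrast and using $\sum_ku_k^2(S_k-S_u)=0$, we obtain $\hat F=F_0+F_1^3+F_1^4+F_2$, where
$$F_0(u)=\sum_ku_k^2\|S_k-S_u\|_w^2,\qquad F_1^g(u)=\sum_{k,r}u_ku_r\langle S_k-S_u,U^g_{kr}\rangle_w,$$
$$F_2(u)=\sum_{r,r'}u_ru_{r'}\sum_k\langle U^3_{kr},U^4_{kr'}\rangle_w-\sum_{k,r,k',r'}u_ku_ru_{k'}u_{r'}\langle U^3_{kr},U^4_{k'r'}\rangle_w .$$
Both $F_0$ and $F_1^g$ vanish at $\phi_j$, and
$$F_0(u)=\tfrac12\sum_{k,r}u_k^2u_r^2\|S_k-S_r\|_w^2\ge u_j^2N_j(u)^2.$$

Next we bound $F_1^g$. Define the random seminorm $\Gamma(B)=(\sum_{k,r}\langle B,U^g_{kr}\rangle_w^2)^{1/2}$. By (2.10), $E\Gamma(B)^2\le C\|B\|_w^2/m$. Substitute
$$S_k-S_u=(S_k-S_j)-\sum_su_s^2(S_s-S_j).$$
The Cauchy–Schwarz inequality, with the vanishing terms where $h_k=0$ omitted, gives
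$$|F_1^g(u)|\le N_j(u)\bigg[\Big(\sum_{k,r}\frac{\langle S_k-S_j,U^g_{kr}\rangle_w^2}{h_k}\Big)^{1/2}+\sup_s\frac{\Gamma(S_s-S_j)}{\sqrt{h_s}}\bigg].$$
The first term in brackets has second moment at most $C/m$.

For the supremum, (2.8) gives
$$\|S_k\|_w^2\le\sum_lw_l(S_k^2)_{ll}\le C\lambda_k^2\sum_lw_l,\qquad\|S_j\|_w^2\ge\lambda_j^2\sum_lw_l .$$
Hence $\sum_k\|S_k\|_w\le C\|S_j\|_w/\lambda_j$. At most $C/\lambda_j$ indices $s$ can satisfy $\|S_s\|_w>\|S_j\|_w/2$, and for each of them the ratio has second moment at most $C/m$. For all other $s$ the ratio is at most $2\sum_k\Gamma(S_k)/\|S_j\|_w$. By Minkowski's inequality, this quantity has second moment at most $C/(m\lambda_j^2)$.

It remains to treat $F_2$. Conditioning on $\mathcal G_3$ in (2.10) gives
$$E\langle U^3_{kr},U^4_{k'r'}\rangle_w^2\le Cm^{-2}\lambda_k\lambda_r\lambda_{k'}\lambda_{r'}\sum_{l\le q}lw_l^2 .$$
Let $\zeta'$ be the sum of the $\ell_2$ norms of the two coefficient arrays in $F_2$. Minkowski's inequality for the inner sum over $k$, together with $\sum\lambda_k=1$, gives $E\zeta'^2\le Cm^{-2}\sum lw_l^2$. On the unit sphere, $F_2$ is bounded by $\zeta'$ and is $4\zeta'$-Lipschitz. We collect these bounds.

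**Lemma 2.** *Assume (A1)–(A3), $\lambda_j>0$, and (2.7) with $\tau=1$. Conditionally on $T$, there are random variables $\zeta_j,\zeta'\ge0$ with*
$$E\zeta_j^2\le\frac C{m\lambda_j^2},\qquad E\zeta'^2\le\frac C{m^2}\sum_{l\le q}lw_l^2,$$
*such that $|\hat F(\phi_j)|\le\zeta'$ and, simultaneously for all unit vectors $u$,*
$$\hat F(u)-\hat F(\phi_j)\ge u_j^2N_j(u)^2-\zeta_jN_j(u)-4\zeta'\operatorname{dist}(u,\phi_j).$$

### 2.4. Estimation of eigenfunctions and scores

Consider a law in $\mathcal P(a,p)$, and let $n\ge n_0:=4m_0$, with $m_0$ an integer. Let $\tilde\phi_j$ be the empirical eigenfunction of Kim *et al.* (2020). Condition (A3) gives $E\|\mathbf X\|^4\le C$. The perturbation bound $\operatorname{dist}(\tilde\phi_j,\phi_j)\le2\sqrt2\|\hat{\mathscr C}-\mathscr C\|_{\rm op}/\delta$, where $\hat{\mathscr C}$ is the empirical operator (Bosq, 2000, Lemma 4.3), then gives
$$E\operatorname{dist}(\tilde\phi_j,\phi_j)^2\le C/n.\tag{2.11}$$

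We choose
$$w_l=\frac{na_l}{l+na_l},\qquad G=\sum_{l\le q}w_la_l=\frac1n\sum_{l\le q}\gamma_l .$$
These weights are nonincreasing and satisfy $\sum_{l\le q}lw_l^2\le nG$.

If $G<2$, put $\hat\phi_j=\tilde\phi_j$. Otherwise let $\hat\phi_j$ minimize $\hat F$ over the unit vectors with $\|u-\tilde\phi_j\|\le1/2$. The objective and the constraint involve only finitely many inner products with $u$. A minimizer therefore exists and can be selected measurably.

Suppose $G\ge2$. Let $\Omega$ be the event that (2.7) holds and that $\|\tilde\phi_j-\phi_j\|\le1/4$ for a suitable sign of $\phi_j$. On $\Omega$, the vector $\phi_j$ is feasible, and every feasible $u$ has $u_j\ge1/\sqrt2$. By (2.1) and (2.9), $h_k\ge\delta^2(G-1)$ for $k\ne j$. Thus every feasible $u$ satisfies
$$\|u-\phi_j\|^2\le2(1-u_j^2)\le CN_j(u)^2/G .$$
Since $\hat F(\hat\phi_j)\le\hat F(\phi_j)$, Lemma 2 gives $N_j(\hat\phi_j)\le C(\zeta_j+\zeta'/\sqrt G)$. Consequently,
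$$E\big[\operatorname{dist}(\hat\phi_j,\phi_j)^2\,1_\Omega\big]\le C/(nG).\tag{2.12}$$

It remains to choose $d$ and $q$.

If $p<\infty$, take $d=p$ and $q=\lfloor c_0m\sqrt p\rfloor$. Monotonicity of $\gamma_l$ gives $\sum_{l\le n\sqrt p}\gamma_l\le CnG$. For $l\ge n$ we have $n^2a_l^2/(2l)\le\gamma_l\le n^2a_l^2/l$. With $a'=\max_{l>n\sqrt p}a_l$, it follows that
$$\sum_{n\sqrt p<l\le np}\gamma_l\le n^2a'^2\log p\le4\sum_{n\le l\le n\sqrt p}\gamma_l .$$
Hence $\mathcal I_n\le Cn(1+G)$.

If $p=\infty$ and $\mathcal I_n<\infty$, the same inequality holds for a sufficiently large $q$, and we take $d=q^2$.

If $\mathcal I_n=\infty$, take strictly increasing $q_s$ for which $G\ge2^s$, and put $d_s=q_s^2$. By Lemma 1 and the Borel–Cantelli lemma, (2.7) holds for all large $s$ almost surely. The bounds (2.12) are summable in $s$. The minimizers thus converge to $\pm\phi_j$ almost surely on the event $\operatorname{dist}(\tilde\phi_j,\phi_j)\le1/4$. We define $\hat\phi_j$ as their limit when it exists, and as $\tilde\phi_j$ otherwise.

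Lemma 1, (2.11), (2.12) and Markov's inequality now give the first main result.

**Theorem 1.** *For $n\ge n_0(R,\kappa)$ and all $t>0$,*
$$\sup_{P\in\mathcal P(a,p)}P\Big(\operatorname{dist}(\hat\phi_j,\phi_j)^2>\frac t{\mathcal I_n(a,p)}\Big)\le\frac Ct+\frac Cn ,$$
*where $C=C(R,\kappa,\delta)$ and $t/\infty=0$. In particular, if $p=\infty$ and $\sum a_l^2/l=\infty$, then $\hat\phi_j=\pm\phi_j$ with probability at least $1-C/n$.*

The estimated scores $\hat{\boldsymbol\xi}_{ij}=\int\mathbf X_i\hat\phi_j$ inherit this accuracy. With signs aligned, $\|\hat{\boldsymbol\xi}_{ij}-\boldsymbol\xi_{ij}\|_{\mathbb H}\le\|\mathbf X_i\|\operatorname{dist}(\hat\phi_j,\phi_j)$.

The term $C/n$ in the exact case comes from using $\tilde\phi_j$ to decide which eigenfunction is the $j$th. It disappears if we ask for the unordered eigenbasis. For $a_1>0$, let $\mathcal Q(a)$ be the class of laws satisfying (A1)–(A3) for which all $\lambda_k>0$ and
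$$\liminf_{q\to\infty}\frac{\Delta_{jk}(q)}{a_1+\dots+a_q}>0\qquad\text{for every }j\ne k.\tag{2.13}$$
No eigengap is assumed. If eigenvalues are tied, $\{\phi_k\}$ denotes an eigenbasis for which these conditions hold.

Suppose $\sum a_l^2/l=\infty$, and now take $w_l=a_l/l$. Then
$$G=\sum_{l\le q}w_la_l=\sum_{l\le q}lw_l^2\to\infty\qquad(q\to\infty).$$
Choose strictly increasing $q_s$ so that the corresponding value $G_s$ is at least $2^s$, and put $d_s=q_s^2$. Let $\hat F_s$ be the resulting contrast. All of these contrasts use the same $n$ curves.

Almost surely, (2.7) holds for all large $s$. The values of $\tau$ are bounded away from zero and infinity, so rescaling to $\tau=1$ does not affect whether $\hat F_s(u)/G_s\to0$. The moment bounds of Lemma 2 and the Borel–Cantelli lemma show that, almost surely,
$$\zeta'/G_s\to0\qquad\text{and}\qquad\zeta_j/\sqrt{G_s}\to0\quad\text{for every }j .$$
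On this event $\hat F_s(\pm\phi_j)/G_s\to0$ for every $j$.

Any other unit vector $u$ has two nonzero coordinates $u_j$ and $u_k$. By (2.13), $\Delta_{jk}(l)\ge c_{jk}(a_1+\dots+a_l)-C_{jk}$ for all $l$, with some $c_{jk}>0$. So (2.9) gives $\liminf_sN_j(u)^2/G_s>0$. On the same event, Lemma 2 yields $\liminf_s\hat F_s(u)/G_s>0$. This proves the second main result.

**Theorem 2.** *Let $\sum a_l^2/l=\infty$ and $n\ge n_0(R,\kappa)$. For every law in $\mathcal Q(a)$, with probability one,*
$$\{\pm\phi_k:k\ge1\}=\Big\{u\in L_2^{\mathbb R}:\|u\|=1,\ \lim_{s\to\infty}\hat F_s(u)/G_s=0\Big\}.$$

**Remark 1.** Several ingredients have earlier sources. Estimating a basis that diagonalizes many covariance matrices goes back to Flury (1984) and, in source separation, to work such as Belouchrani *et al.* (1997). Yeredor (2010) related the attainable accuracy for finitely many Gaussian sources to the differences between their covariances. Step 1 is the flip-flop algorithm of Dutilleul (1999). Kwok *et al.* (2019) and Franks *et al.* (2021) used expansion to control such scalings. Here we need only a lower bound on effective rank. This is why a bounded number of curves suffices in every dimension, even though the covariance is not separable.

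## 3. Lower bounds

In this section $p\ge j+1$, $\delta\le2^{-j-2}$, $R\ge5$, $\kappa\ge4$ and $a_1\le a_*$, where $a_*>0$ is a small absolute constant. We place a prior on the covariance of one score and show that it hides a small rotation of two eigenfunctions.

### 3.1. A family of Gaussian processes

Let $b$ range over the powers of two with $b\ge b_0$, where $b_0$ is a large fixed power of two. Take $a_*=\min\{1/6400,1/(2b_0)\}$. If $a_b=0$, put $\Lambda_b=I_b$. Otherwise put
$$\nu=\lfloor b/(64a_b)\rfloor\ge100b,\qquad\nu'=\nu-b-1,\qquad\Lambda_b=\nu'(W^\top W)^{-1},$$
where $W$ is a $\nu\times b$ standard Gaussian matrix, drawn independently for each $b$. Then $E\Lambda_b=I$.

With probability at least $1-2e^{-b/2}$, the singular values of $W$ lie within $2\sqrt b\le0.2\sqrt\nu$ of $\sqrt\nu$ (Davidson and Szarek, 2001). On that event $I/2\preceq\Lambda_b\preceq2I$. Split $W=(W_1,W_2)$ into two halves by columns. Then
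$$\|\Lambda_b-I\|_F^2\ge\tfrac14\|\Lambda_b^{-1}-I\|_F^2\ge\frac{\|W_1^\top W_2\|_F^2}{2\nu^2}\ge\frac{\chi}{4\nu},$$
where $\chi$ is the squared norm of the projection of $W_2$ on the column space of $W_1$. This variable is chi-squared with $b^2/4$ degrees of freedom, so it exceeds $b^2/8$ except with probability $e^{-cb^2}$. For large $b_0$, with probability at least $0.99$,
$$\tfrac12I\preceq\Lambda_b\preceq2I,\qquad\|\Lambda_b-I\|_F^2\ge2ba_b\qquad\text{for all }b.\tag{3.1}$$

Form the infinite matrix
$$\Lambda=\operatorname{diag}(1/2,\ I_{b_0-2},\ \Lambda_{b_0},\ \Lambda_{2b_0},\dots),$$
so that $\Lambda_b$ occupies coordinates $b,\dots,2b-1$. Given $\Lambda$, let $y_k$, $k\le p$, be independent centered Gaussian sequences. Their covariances are $2^{-k}I$ for $k\ne j+1$ and $2^{-j}\Lambda$ for $k=j+1$.

Let $Q$ be an infinite lower triangular matrix with nonzero diagonal and $Q_{11}=1$, whose other rows have total squared norm at most $0.01$. Fix an orthonormal basis $\{\psi_k\}$ of $L_2^{\mathbb R}$. Obtain $\{\psi_k^\theta\}$ by rotating the pair $(\psi_j,\psi_{j+1})$ through the angle $\theta$. Identifying $\mathbb H$ with $\ell_2$, set
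$$\mathbf X^\theta=\sum_{k\le p}(Qy_k)\,\psi^\theta_k .$$

We check that, given a $\Lambda$ satisfying (3.1), this law belongs to $\mathcal P(a,p)$. Recall that the class is scale invariant, with the gap measured relative to $\sum\lambda_k$.

The scores are independent and Gaussian, so (A1) and (A3) hold. For $k\le p$,
$$2^{-k}\le\lambda_k\le1.04\cdot2^{-k},\qquad2^{-k}QQ^\top\preceq\Sigma_k\preceq4\cdot2^{-k}QQ^\top .$$
These inequalities give (A2) and the eigengap.

Since $Q$ is triangular, it does not affect $\Delta_{jk}$. For $k\notin\{j,j+1\}$ we have $\Delta_{jk}(q)\ge q/4$, while $\Delta_{j,j+1}(q)=\|\Lambda[q]-I\|_F^2$. If $q<2b_0$, then $\sum_{l\le q}a_l\le1$. If $2b\le q<4b$, then, with $b'$ ranging over powers of two,
$$\sum_{l\le q}a_l\le1+\sum_{b_0\le b'\le b}2b'a_{b'}\le1+\Delta_{j,j+1}(q).$$
This verifies (2.1).

### 3.2. Information about the rotation

Consider $n$ curves with a common $\Lambda$, and average their law over $\Lambda$ without conditioning on (3.1). We first study the coordinates before $Q$ is applied. Different blocks are independent.

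In the block of length $b$, the sequences $2^{j/2}y_j$ and $2^{j/2}y_{j+1}$ give independent $n\times b$ matrices $U$ and $Z$. The parameter $\theta$ acts by rotating the pair $(U,Z)$. If $a_b=0$, the law of the pair is invariant. Otherwise $U$ is standard Gaussian, and integrating the Wishart density shows that $Z$ has density
$$f(z)\propto\det(\nu'I+z^\top z)^{-\bar\nu/2},\qquad\bar\nu=\nu+n .$$
The Fisher information for $\theta$ is constant. Up to sign, the score at zero is $\langle U,Z+\nabla\log f(Z)\rangle_F$. Using $E\|Z\|_F^2=nb$ and integration by parts, the information equals
$$\mathcal J_b=E\|Z+\nabla\log f(Z)\|_F^2=E\|\nabla\log f(Z)\|_F^2-nb .$$

This can be evaluated exactly. We have $\nabla\log f(z)=-\bar\nu z(\nu'I+z^\top z)^{-1}$. Write $Z=\sqrt{\nu'}\,W_0(W^\top W)^{-1/2}$, with $W_0$ an independent $n\times b$ standard Gaussian matrix. Then
$$\|\nabla\log f(Z)\|_F^2=\frac{\bar\nu^2}{\nu'}\big\|W_0(W_0^\top W_0+W^\top W)^{-1}W^\top\big\|_F^2 .$$
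The last matrix is the $n\times\nu$ off-diagonal block of the projection $\Pi$ onto a uniformly distributed $b$-dimensional subspace of $\mathbb R^{\bar\nu}$. Since $\Pi_{11}\sim\operatorname{Beta}(b/2,(\bar\nu-b)/2)$ and $\Pi^2=\Pi$,
$$E\Pi_{12}^2=\frac{E\Pi_{11}-E\Pi_{11}^2}{\bar\nu-1}=\frac{b(\bar\nu-b)}{\bar\nu(\bar\nu-1)(\bar\nu+2)} .$$
Substitution gives
$$\mathcal J_b=nb\,\frac{(b+1)(n+1)\bar\nu+2\nu'}{\nu'(\bar\nu-1)(\bar\nu+2)}\le\frac{6n^2b^2}{\nu'(\nu+n)}\le Cb\gamma_b.\tag{3.2}$$

The first coordinate carries information $n/2$, and coordinates $2,\dots,b_0-1$ carry none. In a family with constant information $\mathcal J$, the squared Hellinger distance between parameters $0$ and $\theta$ is at most $\theta^2\mathcal J/4$. Squared Hellinger distance is subadditive over products, and
$$\sum_{b\le np}b\gamma_b\le2\sum_{l\le np}\gamma_l .$$
Suppose $\mathcal I_n<\infty$, and take $\theta=c\,\mathcal I_n^{-1/2}$ with $c$ a small absolute constant. The joint laws of the coordinates $l\le np$ under $0$ and $\theta$ are then within $0.1$ in total variation.

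If $p=\infty$, these are all the coordinates, and we take a fixed diagonal $Q$.

If $p<\infty$, we choose $Q$ at random so that the later coordinates are almost uninformative. The idea of using nearly dependent columns comes from Franks *et al.* (2021, Section 6). Let $z_l\in\mathbb R^{np}$ collect the $l$th coordinates of all the rotated sequences in the sample. The matrix $\mathbf Z=(z_1,\dots,z_{np})$ is almost surely invertible.

For $l\le np$, let row $l$ of $Q$ have the single nonzero entry $t_l$ on the diagonal, with $t_1=1$. For $l>np$, let its first $l$ entries be
$$t_l\,(g_l^\top,0,\dots,0,\epsilon2^{-l}),$$
where $0<\epsilon\le1$ and the $g_l$ are independent $N(0,I_{np})$ vectors. Choose $t_l>0$, $l\ge2$, so small that the norm requirement on $Q$ holds with probability at least $0.99$, whatever $\epsilon$ is.

For $l>np$ we observe $t_l(\mathbf Zg_l+\epsilon2^{-l}z_l)$. Given all the $z_l$, replacing $\epsilon$ by zero changes the joint law of these vectors by at most
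$$\min\Big\{1,\ \epsilon\sum_{l>np}2^{-l}\|\mathbf Z^{-1}z_l\|\Big\}$$
in total variation. The series is almost surely finite, because $E\|z_l\|^2$ is bounded in $l$. By dominated convergence, the expectation of this bound is below $0.01$ under both hypotheses when $\epsilon$ is small. At $\epsilon=0$, the later coordinates are generated from $\mathbf Z$ by a rule that does not involve $\theta$.

In either case, the two mixture laws of the sample are within $0.12$ in total variation. Each prior gives mass at least $0.98$ to $\mathcal P(a,p)$, and $\operatorname{dist}(\psi_j^\theta,\psi_j^0)\ge0.9\theta$. Any estimator therefore has error greater than $0.4\theta$ with probability at least $0.44$ under one of the mixtures. Removing the exceptional prior mass leaves probability at least $0.42$.

Finally, take $j=1$ and $p=\infty$, and suppose $a_1>0$. Under (3.1) the laws above also belong to $\mathcal Q(a)$. Indeed,
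$$\Delta_{12}(q)\ge\max\Big\{\tfrac14,\sum_{l\le q}a_l-1\Big\},\qquad\Delta_{21}(q)\ge\tfrac14\Delta_{12}(q),$$
and $\Delta_{kr}(q)\ge q/4$ for all other pairs. The sets $\{\pm\psi_k^0\}$ and $\{\pm\psi_k^\theta\}$ differ. A rule that recovered them almost surely would distinguish the mixtures with both error probabilities at most $0.02$, which is impossible. Multiplying $a$ by a positive constant does not change $\mathcal Q(a)$, so this conclusion does not require $a_1\le a_*$.

**Theorem 3.** *Let $R\ge5$ and $\kappa\ge4$. There are absolute constants $a_*,c>0$ such that the following hold for every $n\ge1$, with randomized procedures allowed.*

*(i) If $p\ge j+1$, $\delta\le2^{-j-2}$, $a_1\le a_*$ and $\mathcal I_n(a,p)<\infty$, then*
$$\inf_{\hat\phi}\ \sup_{P\in\mathcal P(a,p)}P\Big(\operatorname{dist}(\hat\phi,\phi_j)^2>\frac c{\mathcal I_n(a,p)}\Big)\ge\frac13 .$$

*(ii) If $a_1>0$ and $\sum a_l^2/l<\infty$, then no procedure based on $n$ curves recovers $\{\pm\phi_k:k\ge1\}$ almost surely for every law in $\mathcal Q(a)$.*

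*Both statements remain true within the subclasses of Gaussian processes with independent scores.*

Under the conditions of part (i), Theorems 1 and 3 identify the minimax rate as $\mathcal I_n^{-1/2}$. Monotone convergence gives $\mathcal I_n/n\to1+\sum_la_l$. So the root-$n$ rate is optimal if and only if $\sum a_l<\infty$.

## 4. Two special cases

### 4.1. Uniformly ordered scores

Assume (A1)–(A3), and suppose that all $\lambda_k>0$ and $\Sigma_{k+1}\preceq\varrho_k\Sigma_k$ for some numbers $\varrho_k<1$. This means that every real projection of $\mathbf X$ ranks the eigenfunctions in the same order, with relative gaps that are uniform over projections. It holds for separable covariances with distinct eigenvalues $\lambda_k$. By (A2), it also holds whenever $\lambda_{k+1}<\lambda_k/R$ for all $k$.

In this case $\Delta_{jk}(q)\ge c_{jk}q$ with $c_{jk}>0$ for all $j\neq k$. Theorem 2 applies with $a_l\equiv1$ and the weights $w_l=1/l$. All the eigenfunctions are then determined by $n_0(R,\kappa)$ curves.

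The empirical eigenfunctions do not share this gain. For independent Gaussian scores and $k\ne j$, first-order perturbation gives
$$\sqrt n\,\langle\tilde\phi_j,\phi_k\rangle\ \xrightarrow{d}\ N\Big(0,\frac{\operatorname{tr}(\Sigma_j\Sigma_k)}{(\lambda_j-\lambda_k)^2}\Big),$$
and the variance is positive by (A2).

### 4.2. Decaying separation

Let $a_l=a_*l^{-\alpha}$. Then $\gamma_l\asymp\min(nl^{-\alpha},\,n^2l^{-1-2\alpha})$, and the two terms cross at $l=n^{1/(1+\alpha)}$. For class parameters as in Theorem 3(i), summation gives the following rates.

| Separation | Minimax rate for $\operatorname{dist}(\hat\phi_j,\phi_j)$ |
|---|---|
| $\alpha>1$ | $n^{-1/2}$ |
| $\alpha=1$ | $(n\log n)^{-1/2}$ |
| $0<\alpha<1$ | $n^{-1/(1+\alpha)}$ |
| $\alpha=0$, $p<\infty$ | $n^{-1}(\log p)^{-1/2}$ |
| $\alpha=0$, $p=\infty$ | $0$ |

The boundary for exact recovery is logarithmic. If $a_l=\{\log(l+2)\}^{-\beta}$ with $\beta\ge0$, finitely many curves suffice over $\mathcal Q(a)$ exactly when $\beta\le1/2$. In particular, mutual singularity of Gaussian score laws is not enough.

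## 5. Extension to one-sided domination

The lower inequality in (A2) requires every nonzero score to vary in every direction in which the process varies. Suppose that we require this only of the target score. Let $\mathcal P'(a)$ be defined by (A1), (A3), (2.1) and
$$\operatorname{Cov}(\mathbf X)\preceq R\,\mathscr C\otimes\Sigma,\qquad\Sigma_j\succeq\lambda_j\Sigma,$$
with every $\Sigma[q]$ nonsingular. Section 2.3 used only these two parts of (A2).

To replace Lemma 1, let $x_i(t)=(\langle\mathbf X_i(t),e_l\rangle)_{l\le q}$, and compute $T$ from
$$\hat\Sigma=\sum_{i\in\mathcal G_2}\int_0^1 x_i(t)x_i(t)^\top dt .$$
If $h^\top\Sigma[q]h=1$, then $h^\top\hat\Sigma h=\sum_i\sum_k\langle\boldsymbol\xi_{ik},h\rangle^2$ has mean in $[\delta m,Rm]$. Apply (A3) to the variables $\langle\boldsymbol\xi_k,h\rangle/\sqrt{R\lambda_k}$ with $\lambda_k>0$, taking $B$ proportional to $\operatorname{diag}(\lambda_k)$. Fatou's lemma handles the passage to infinitely many $k$. Chernoff's inequality shows that a deviation larger than $\delta m/4$ has probability at most $2e^{-cm}$.

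For $q=\lfloor c'm\rfloor$ with $c'$ small, a $1/4$-net then gives (2.7) with $4R/\delta$ in place of $4R$, except with probability $Ce^{-cm}$. The proof of Theorem 1 now applies with $p=1$.

For the lower bound, note that $\mathcal P'(a)\supset\mathcal P(a,j+1)$ and $\mathcal I_n(a,j+1)\le(j+1)\mathcal I_n(a,1)$. We obtain the following result.

**Theorem 4.** *For $n\ge n_0(R,\kappa,\delta)$, the probability bound of Theorem 1 holds over $\mathcal P'(a)$ for the modified estimator, with $\mathcal I_n(a,1)$ in place of $\mathcal I_n(a,p)$. If $R\ge5$, $\kappa\ge4$, $\delta\le2^{-j-2}$ and $a_1\le a_*$, then $\mathcal I_n(a,1)^{-1/2}$ is the minimax rate over this class.*

Thus the rates from $n^{-1/2}$ to $n^{-1}$ persist under one-sided domination, whereas exact recovery does not.

All of these results concern curves observed without noise. Exact recovery uses arbitrarily fine features of the curves, and our value of $n_0$ is large. The estimators use the class parameters, including $a$ and $p$. We have not addressed adaptation to these parameters or efficient minimization of $\hat F$.

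## References

Belhakem R (2026). Pooled functional principal components under noisy and random sampling, arXiv:2612.19308.

Belouchrani A, Abed-Meraim K, Cardoso JF, and Moulines E (1997). A blind source separation technique using second-order statistics, *IEEE Transactions on Signal Processing*, **45**, 434–444.

Bogachev VI (1998). *Gaussian Measures*, American Mathematical Society, Providence.

Bosq D (2000). *Linear Processes in Function Spaces: Theory and Applications*, Springer, New York.

Chen K, Delicado P, and Müller HG (2017). Modelling function-valued stochastic processes, with applications to fertility dynamics, *Journal of the Royal Statistical Society, Series B*, **79**, 177–196.

Davidson KR and Szarek SJ (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, North-Holland, Amsterdam, 317–366.

Dutilleul P (1999). The MLE algorithm for the matrix normal distribution, *Journal of Statistical Computation and Simulation*, **64**, 105–123.

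Flury BN (1984). Common principal components in $k$ groups, *Journal of the American Statistical Association*, **79**, 892–898.

Franks C, Oliveira R, Ramachandran A, and Walter M (2021). Near optimal sample complexity for matrix and tensor normal models via geodesic convexity, arXiv:2110.07583.

Gurvits L (2004). Classical complexity and quantum entanglement, *Journal of Computer and System Sciences*, **69**, 448–484.

Kim D, Lee YK, and Park BU (2020). Principal component analysis for Hilbertian functional data, *Communications for Statistical Applications and Methods*, **27**, 149–161.

Kwok TC, Lau LC, and Ramachandran A (2019). Spectral analysis of matrix scaling and operator scaling, arXiv:1904.03213.

McCormack A and Hoff P (2023). Information geometry and asymptotics for Kronecker covariances, arXiv:2308.02260.

Rudelson M and Vershynin R (2013). Hanson–Wright inequality and sub-Gaussian concentration, *Electronic Communications in Probability*, **18**, no. 82.

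Yan S and Yao F (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond, arXiv:2611.24228.

Yeredor A (2010). Blind separation of Gaussian sources with general covariance structures: bounds and optimal estimation, *IEEE Transactions on Signal Processing*, **58**, 5057–5068.

Zapata J, Oh SY, and Petersen A (2022). Partial separability and functional graphical models for multivariate Gaussian processes, *Biometrika*, **109**, 665–681.
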